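\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{\textbf{Last Iterates of First-Order Switching Methods:\\ Saturation Order, the Sigmoid, and Optimistic Discretization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switching methods minimize $f$ subject to $g\le 0$ by stepping along a mixture of the two subgradients, weighted by the current constraint value. Their averaged iterates attain the optimal rate $n^{-1/2}$ whether the switch is hard or a trimmed hinge, so these guarantees do not show what a soft switch gains. We prove that the shape of the switch determines the convergence exponent of the last iterate. We consider convex Lipschitz problems on a bounded convex set, in arbitrary dimension and without any constraint qualification. If the weight of the objective vanishes to order $p$ at the tolerance, the best worst-case rate is $n^{-(p+1)/(2p+3)}$, up to a factor $\log^2 n$. This is $n^{-1/3}$ for the hard switch and $n^{-2/5}$ for the trimmed hinge. The lower bound assumes predetermined parameters, nonincreasing tolerances, and a switching window no wider than the tolerance. It holds infinitely often for every such horizon-free schedule, and at every large horizon for constant parameters. The sigmoid, which never saturates, attains $\bigO(\log^2 n/\sqrt n)$ at every iterate with a horizon-free schedule. Finally, with constant parameters, the hard switch and the hinge attain $\bigO(\log n/\sqrt n)$ if the steps are proximal or if $f$ and $g$ are smooth.
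\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f,g:\R^d\to\R$ be convex and Lipschitz, and let $W\subseteq\R^d$ be a simple closed convex set, such as a ball. We study the problem
\begin{equation}\label{eq:P}\tag{P}
w^\ast\in\arg\min_{w\in W} f(w)\qquad\text{subject to}\quad g(w)\le 0 .
\end{equation}

\begin{definition}
The error of $w\in W$ is $\err(w)=\max\{f(w)-f(w^\ast),\,g(w)\}$.
\end{definition}

The Switching Gradient Method (SGM) \cite{polyak,nesterov} follows a subgradient of $f$ when $g$ is below a tolerance, and a subgradient of $g$ otherwise. It needs neither dual variables nor a Slater point. Upadhyay, Moon, and Hashemi \cite{umh} proposed to soften this rule. In our notation, their Soft Switching Gradient Method is
\begin{equation}\label{eq:SSGM}\tag{SSGM}
\begin{aligned}
w_{t+1}&=\Proj_W(w_t-\eta_t u_t),\qquad u_t=\rho_t\nabla f(w_t)+(1-\rho_t)\nabla g(w_t),\\
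\rho_t&=\phi\big(\beta_t(\tau_t-g(w_t))\big).
\end{aligned}
\end{equation}
Here $\nabla$ denotes any subgradient, $\tau_t$ is the tolerance, and $1/\beta_t$ is the width of the switching window. The \emph{switch} $\phi:\R\to[0,1]$ is nondecreasing. Three switches appear in \cite{umh}, where $W=\R^d$:
\[
\text{hard: }\ \mathbb{I}\{z\ge0\},\qquad
\text{trimmed hinge: }\ \Proj_{[0,1]}(z),\qquad
\text{sigmoid: }\ \frac1{1+e^{-z}} .
\]
The hard switch gives SGM.

\subsection{Contribution}
The theorems of \cite{umh} give the same optimal rate for the hard switch, the hinge, and their explicit proximal versions. They concern weighted averages of the iterates, and they do not cover the sigmoid. The experiments of \cite{umh} plot the last iterate, and there the soft methods do visibly better. This raises a question that the guarantees for averages leave open.
\begin{center}\it
Q1: Is soft switching provably better than hard switching, and which switch should be used?
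\end{center}

We show that the last iterate depends on how the switch saturates. If $\phi(z)$ is comparable to $z^p$ as $z\downarrow0$, then on bounded sets the optimal exponent is
\begin{equation}\label{eq:alpha}
\alpha_p=\frac{p+1}{2p+3}.
\end{equation}
Theorem~\ref{thm:lower} gives the lower bound. It covers horizon-free schedules and constant schedules tuned to the horizon, provided that $\tau_t$ is nonincreasing and $1/\beta_t\le\tau_t$. Theorem~\ref{thm:upper} matches it up to logarithms, for every $p$. Thus the hinge is polynomially better than the hard switch, and no switch of finite order reaches the exponent $1/2$. Theorem~\ref{thm:sigmoid} shows that the sigmoid does reach it, up to logarithms and without knowing the horizon.

The authors of \cite{umh} also observed that the Jacobian of the switching flow has a skew-symmetric part. They argued informally that this prevents the last iterate of forward Euler from converging, and they proposed optimistic (proximal) steps as a remedy.
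\begin{center}\it
Q2: What makes the last iterate fail, and does optimism repair it?
\end{center}

The failure is real. With the parameters that are optimal for averages, the worst-case error of the last iterate stays above a constant for both the hard switch and the hinge (Corollary~\ref{cor:fail}). Its cause is \emph{starvation}: a nonsmooth constraint can keep the switch saturated for a long time, during which $f$ is ignored. With the same constant parameters, proximal steps reduce the error to $\bigO(\log n/\sqrt n)$, and so does smoothness of $f$ and $g$ (Theorem~\ref{thm:prox}). Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering
\caption{Worst-case last-iterate rates on bounded sets, up to logarithmic factors, for admissible schedules (Definition~\ref{def:schedule}). Constant schedules may depend on the horizon $n$.}\label{tab}
\vspace{0.5em}
\begin{tabular}{lll}
\toprule
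Method & Schedule & Rate\\
\midrule
Hard switch ($p=0$) & horizon-free or constant & $n^{-1/3}$\\
Trimmed hinge ($p=1$) & horizon-free or constant & $n^{-2/5}$\\
Any switch of order $p$ & horizon-free or constant & $n^{-(p+1)/(2p+3)}$\\
Sigmoid & horizon-free & $n^{-1/2}$\\
Hard or hinge, proximal steps or smooth $f,g$ & constant & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Switching has been analyzed with mirror steps \cite{bayandina}, with stochastic oracles \cite{lanzhou,umlh}, under strong convexity \cite{grimmerli}, and under weak convexity \cite{huanglin,jiagrimmer}. The standard guarantees are for an averaged or selected iterate. Boob and Khalafi \cite{boob} obtain last-iterate guarantees under functional constraints with a primal--dual method. We know of no earlier result in which the shape of a soft switch determines a convergence exponent.

Without functional constraints, the last iterate of the subgradient method is well understood. Steps $1/\sqrt t$ give the rate $\log n/\sqrt n$ \cite{shamirzhang}, which is tight for these steps \cite{harvey}. Steps tuned to the horizon remove the logarithm \cite{jain,zamani}, while horizon-free steps must lose a polylogarithmic factor \cite{kornowski}. A polynomial loss is known for AdaGrad-Norm \cite{adagrad}. In our setting the polynomial loss comes from the switch, and no horizon-free choice of step sizes removes it.

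Several ingredients of our proofs are borrowed. Lemma~\ref{lem:last} is a form of the moving reference point argument of \cite{shamirzhang,zamani,defazio}. The polyhedral function in our lower bound adapts that of Harvey et al.\ \cite{harvey}, and we bound single steps by an overshoot example of the kind used in \cite{kornowski}. The penalties in Section~\ref{sec:dynamics} include the classical barrier and exponential penalties \cite{bertsekas}. The proof of Theorem~\ref{thm:upper} gives an approximate version of the fact that slopes decrease along convex gradient flows \cite{brezis}.

\subsection{Organization}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:dynamics} identifies the convex function that drives the dynamics. Section~\ref{sec:saturating} treats saturating switches, Section~\ref{sec:sigmoid} the sigmoid, and Section~\ref{sec:optimism} proximal steps and smooth problems. Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the appendices.

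\section{Background}\label{sec:background}
An \emph{instance} consists of a dimension $d$, convex $1$-Lipschitz functions $f,g$ on $\R^d$, a closed convex set $W$, a solution $w^\ast$ of \eqref{eq:P}, and a point $w_1\in W$ with $\|w_1-w^\ast\|\le1$. It is \emph{bounded} if $W$ has diameter at most $1$. For Lipschitz constant $G$ and distance bound $D$, multiply step sizes by $D/G$, and multiply tolerances, widths, and errors by $GD$.

\begin{definition}\label{def:order}
A switch $\phi$ is \emph{saturating of order} $p\in[0,\infty)$ if $\phi=0$ on $(-\infty,0)$, $\phi=1$ on $[1,\infty)$, and for some $\kappa\ge1$,
\[
\kappa^{-1}z^p\le\phi(z)\le\kappa z^p\qquad(0<z\le1).
\]
\end{definition}
The hard switch has order $0$, the hinge has order $1$, and the cubic interpolant $3z^2-2z^3$ has order $2$.

\begin{definition}\label{def:schedule}
A schedule $(\eta_t,\tau_t,\beta_t)_{t\ge1}$ of predetermined positive numbers is \emph{admissible} if $\tau_t$ is nonincreasing and $\beta_t\tau_t\ge1$. Given a switch and a schedule, $E_n$ is the supremum of $\err(w_n)$ for \eqref{eq:SSGM} over all bounded instances and all choices of subgradients.
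\end{definition}
The step sizes are unrestricted. The condition $\beta_t\tau_t\ge1$ ensures that a saturating switch ignores $g$ at feasible points. It holds for the choice $\beta=2/\tau$ of \cite{umh}, and it is no restriction for the hard switch, which does not depend on $\beta_t$.

We write $[x]_+=\max\{x,0\}$ and $\ell_t=\ln(t+e^6)$. The offset makes $\ell_t^2t^{-1/3}$ decreasing. We use the conventions $0\cdot\infty=0$, $1/0=\infty$, and $0/0=0$. Except when constructing examples, we translate so that $w^\ast=0$ and $f(w^\ast)=0$. Convexity then gives
\begin{equation}\label{eq:shrink}
f(az)\le af(z),\qquad g(az)\le ag(z),\qquad az\in W\qquad(z\in W,\ 0\le a\le1).
\end{equation}

\section{Switching Dynamics as a Time-Changed Gradient Flow}\label{sec:dynamics}
Let $\phi$ be saturating or the sigmoid. Define
\[
\phi_t(x)=\phi\big(\beta_t(\tau_t-x)\big),\qquad
\lambda_t(x)=\frac1{\phi_t(x)}-1,\qquad
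\psi_t(x)=\int_{-\infty}^x\lambda_t(v)\,dv\in[0,\infty].
\]
Put $\Psi_t=f+\psi_t\circ g$ on $W$ and $\Psi_t=\infty$ elsewhere. Since $\lambda_t$ is nonnegative and nondecreasing, $\Psi_t$ is closed and convex. It is finite at $w^\ast$, and $\Psi_t\ge f$.

At interior points of $W$ where $\rho_t>0$ and the functions involved are differentiable,
\[
u_t=\rho_t\big(\nabla f(w_t)+\lambda_t(g(w_t))\nabla g(w_t)\big)=\rho_t\nabla\Psi_t(w_t).
\]
So the skew-symmetric part of the Jacobian found in \cite{umh} comes entirely from a scalar factor. With fixed parameters, the sigmoid flow is the gradient flow of an exponential penalty on a different clock, and it has no nonconstant periodic orbit. The hinge corresponds in the same way to a logarithmic barrier.

The difficulty in discrete time is that one iteration advances this clock by only $\eta_t\rho_t$, while its discretization error can be as large as $\eta_t^2$. The next proposition collects the inequalities that we use. Let $h_t=\rho_tf+(1-\rho_t)g$, so that $\langle u_t,w_t-z\rangle\ge h_t(w_t)-h_t(z)$.

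\begin{proposition}\label{prop:basic}
Let $\Psi_t(z)<\infty$ in \textup{(a)} and \textup{(b)}.
\begin{enumerate}
\item[(a)] $h_t(w_t)-h_t(z)\ge\rho_t\big(\Psi_t(w_t)-\Psi_t(z)\big)$.
\item[(b)] If $\Psi_t(z)\le\Psi_t(w_t)$ and $\phi_t(g(z)+2b)\ge2\mu$ for some $b,\mu>0$, then
\[
h_t(w_t)-h_t(z)\ge\min\big\{\mu\big(\Psi_t(w_t)-\Psi_t(z)\big),\,b\big\}.
\]
\item[(c)] If $\psi_t(x)=0$, then $h_t(w_t)-h_t(w^\ast)\ge\rho_t\Psi_t(w_t)+(1-\rho_t)x$.
\item[(d)] Suppose that the tolerances are nonincreasing and $\beta_j=2/\tau_j$ for all $j$. Let $q\le t$ and $a=\tau_t/\tau_q$. Then $\psi_t(ax)=a\psi_q(x)$ for all $x$, and $\Psi_t(az)\le a\Psi_q(z)$ for all $z\in W$. If $\phi$ is saturating, then also $\Psi_q\le\Psi_t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Whenever $\psi_t(x)<\infty$,
\[
(1-\rho_t)\big(g(w_t)-x\big)=\rho_t\big(\psi_t(g(w_t))-\psi_t(x)\big)+\int_x^{g(w_t)}\Big(1-\frac{\rho_t}{\phi_t(v)}\Big)dv .
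\]
The integral is nonnegative. For $\rho_t>0$ this holds because $\phi_t$ is nonincreasing. For $\rho_t=0$ it holds because $\psi_t(x)<\infty$ forces $x\le g(w_t)$. Taking $x=g(z)$ gives (a), and using $h_t(w^\ast)\le0$ gives (c).

If $\rho_t\ge\mu$, then (b) follows from (a). Otherwise $g(w_t)>g(z)+2b$, and the integrand is at least $1/2$ on $[g(z),g(z)+2b]$.

For (d), use $\phi_t(ax)=\phi_q(x)$ and \eqref{eq:shrink}. If $\phi$ is saturating, then $\phi_t(x)=\phi(2-2x/\tau_t)$ equals $1$ for $x\le0$ and is nonincreasing in $t$ for $x>0$. Hence $\psi_q\le\psi_t$.
\end{proof}

\section{The Last Iterate under Saturating Switches}\label{sec:saturating}

\subsection{Starvation of the Objective}
We first explain the exponent \eqref{eq:alpha} informally, for constant $\eta$, $\tau$, and $\beta\approx1/\tau$. Subgradient steps on a nonsmooth $g$ can raise its value by about $\eta$ and hold it there for about $\tau^{-2}$ iterations. If the iterate starts within $\eta$ of the tolerance, the switch saturates. The iterate then wanders a distance $\eta/\tau$ without consulting $f$.

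A soft switch gives some protection. Holding the iterate that close to the tolerance requires a Lagrange multiplier of about $1/\phi(\eta/\tau)$. With such a multiplier, $f$ starts below $f(w^\ast)$ by about $\tau/\phi(\eta/\tau)$. The wandering is harmless when it is smaller than this margin, that is, when $(\eta/\tau)^{p+1}\lesssim\tau$. Reaching accuracy $\tau$ also requires $n\eta\tau\gtrsim1$. Together these give $\tau\gtrsim n^{-\alpha_p}$.

The next proposition makes the obstruction precise for arbitrary step sizes.

\begin{proposition}\label{prop:starve}
Let $\phi$ be saturating and the schedule admissible. For integers $q\ge2$ and $m\ge1$, put
\[
n=q+m,\qquad H=\sum_{t=q}^{n-1}\eta_t,\qquad \nu=(1280\,m)^{-1/2}.
\]
Suppose that
\begin{equation}\label{eq:starvecond}
\tau_q\le\frac\nu2,\qquad 3\nu\le\phi(\nu H),\qquad \max_{t<n}\eta_t\le\frac H4,\qquad \sum_{t=q}^{n-1}\eta_t^2\le\frac14 .
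\end{equation}
Then some bounded instance in dimension $m+2$ has
\[
\err(w_n)\ge\tfrac16\,\nu H\,\phi(\nu H).
\]
The same holds for an instance with $W=\R^{m+2}$.
\end{proposition}

In all our examples, $f$ and $g$ are differentiable at every point where a subgradient is requested. The lower bounds therefore hold for every rule for choosing subgradients. A first consequence concerns the parameters of \cite[Theorems 1 and 3]{umh}, for which the averaged iterate has error at most $2/\sqrt T$.

\begin{corollary}\label{cor:fail}
Run \eqref{eq:SSGM} for $T$ steps with $W=\R^d$ and $\eta=T^{-1/2}$. Use either the hard switch with $\tau=T^{-1/2}$, or the hinge with $\tau=2T^{-1/2}$ and $\beta=2/\tau$. There is an absolute constant $c>0$ such that, for every sufficiently large $T$, some instance has $\err(w_{T+1})\ge c$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:starve} to the last $m=\lfloor T/20480\rfloor$ steps. Then $\nu\ge4T^{-1/2}\ge2\tau$, while $\nu\to0$ and $\nu H\to1/5120$. So \eqref{eq:starvecond} holds for large $T$.
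\end{proof}

\subsection{Matching Lower and Upper Bounds}
Retuning restores convergence, but at a slower rate than that of the average.

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:SSGM} with a saturating switch $\phi$ of order $p$.
\begin{enumerate}
\item[(a)] Every admissible schedule satisfies $\limsup_{n\to\infty}n^{\alpha_p}E_n>0$.
\item[(b)] There are $c>0$ and $n_0$, depending only on $\phi$, such that every constant admissible schedule satisfies $E_n\ge c\,n^{-\alpha_p}$ for all $n\ge n_0$.
\end{enumerate}
\end{theorem}

In (b) the three constants may be chosen with knowledge of $n$. The theorem does not cover schedules that both vary in time and depend on the horizon. The next result shows that the exponent is correct in both parts.

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:SSGM} with a saturating switch $\phi$ of order $p$ and the admissible schedule
\[
\eta_t=\ell_t\,t^{\alpha_p-1},\qquad \tau_t=\ell_t^2\,t^{-\alpha_p},\qquad \beta_t=\frac2{\tau_t}.
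\]
There is $n_0$, depending only on $\phi$, such that
\[
E_n\le2\,\ell_n^2\,n^{-\alpha_p}\qquad\text{for all }n\ge n_0 .
\]
For each $n\ge n_0$, the same bound on $E_n$ holds for the constant schedule $(\eta_n,\tau_n,\beta_n)$.
\end{theorem}

The bound is uniform over bounded instances, including those without a Lagrange multiplier. The informal argument above assumed that the iterate is in equilibrium. The main work in the proof is to rule out transients that carry the iterate to the tolerance without the protective margin in $f$. We do so by showing that shortly before time $n$, the function $\Psi_t$ has a small approximate subgradient at $w_t$.

\section{Soft Switching via the Sigmoid}\label{sec:sigmoid}
As $p\to\infty$, the exponent $\alpha_p$ increases to $1/2$. This suggests using a switch that never saturates.

\begin{theorem}\label{thm:sigmoid}
Consider \eqref{eq:SSGM} with the sigmoid switch and the admissible schedule
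\[
\eta_t=\frac1{\sqrt t},\qquad \tau_t=\frac{600\,\ell_t}{\sqrt t},\qquad \beta_t=\frac2{\tau_t}.
\]
There is an absolute constant $C$ such that, on every bounded instance and for every $n\ge2$,
\[
f(w_n)-f(w^\ast)\le\frac{900\,\ell_n}{\sqrt n},\qquad g(w_n)\le\frac{C\,\ell_n^2}{\sqrt n}.
\]
\end{theorem}

Both bounds are within logarithmic factors of the black-box lower bound $\Omega(n^{-1/2})$ \cite{nesterov}. The objective bound has the order that is tight for these step sizes even without a functional constraint \cite{harvey}.

The relevant property of the sigmoid is that raising $g$ by $1/\beta_t$ lowers the weight of $f$ by a factor of at most $e$, at every level of $g$. In \cite{umh} the sigmoid was replaced by the hinge in order to analyze averages. For the last iterate under horizon-free admissible schedules, Theorems~\ref{thm:lower}--\ref{thm:sigmoid} show that this replacement lowers the exponent from $1/2$ to $2/5$.

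\section{Optimistic Discretization}\label{sec:optimism}
The explicit optimistic methods of \cite{umh} replace the subgradient step by
\begin{equation}\label{eq:prox}
w_{t+1}=\arg\min_{w\in W}\ h_t(w)+\frac1{2\eta}\|w-w_t\|^2 .
\end{equation}
With the hard switch this is their method SPPM, and with the hinge it is their method SSPPM-E. A proximal step on $g$ cannot raise $g$. Neither can a short gradient step when $g$ is smooth. This removes the mechanism behind Proposition~\ref{prop:starve}.

\begin{theorem}\label{thm:prox}
Use the hard switch or the hinge, with constant positive parameters, and read $1/\beta$ as $0$ for the hard switch. Suppose that
\begin{equation}\label{eq:proxcond}
2\eta T(\tau-1/\beta)\ge1+\eta^2T .
\end{equation}
Take any instance, bounded or not, and generate the iterates in one of two ways:
\begin{enumerate}
\item[(a)] by the proximal update \eqref{eq:prox}; or
\item[(b)] by \eqref{eq:SSGM}, assuming that $\nabla f$ and $\nabla g$ are $L$-Lipschitz and $\eta L\le1$.
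\end{enumerate}
Then
\[
\err(w_{T+1})\le\tau+4\max\{\eta,1/\beta\}\log_2(T+1).
\]
\end{theorem}

Condition \eqref{eq:proxcond} holds for the parameters of Corollary~\ref{cor:fail}, and for those of \cite[Theorems 6 and 7]{umh}. In each case the bound is $\bigO(\log T/\sqrt T)$. Comparing with Theorem~\ref{thm:lower}(b), optimism and smoothness each give the last iterate a polynomial improvement over every constant admissible tuning of \eqref{eq:SSGM} on nonsmooth problems.

\section{Conclusion}\label{sec:conclusion}
The hard switch and the hinge have the same rate for averages but different rates for the last iterate. On bounded convex Lipschitz problems, with horizon-free or constant admissible schedules, a switch of order $p$ has exponent $(p+1)/(2p+3)$. The sigmoid reaches the exponent $1/2$ with a horizon-free schedule, and proximal steps reach it with constant parameters.

We have not optimized the constants or the logarithmic factors. Our lower bounds use a dimension that grows with $n$, and we do not know the exponents in fixed dimension. We have also assumed exact oracles. A hard switch applied to a noisy constraint value acts in expectation as a soft switch, so it would be interesting to know whether the tails of the noise play the role of the order $p$.

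\appendix
\section*{Appendix}

\section{A Last-Iterate Lemma}
Since $\|u_t\|\le1$, the iterates of \eqref{eq:SSGM} satisfy
\begin{equation}\label{eq:step}
\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2\eta_t\langle u_t,w_t-z\rangle+\eta_t^2\qquad(z\in W).
\end{equation}
The following lemma turns inequalities of this kind into a bound at the final time.

\begin{lemma}\label{lem:last}
Let $1\le s<n$. Let $x_s,\dots,x_n$ be points, and let $\Phi_t\in(-\infty,\infty]$ and $c_t,e_t\ge0$ for $s\le t<n$. Given $S_n>0$ and $b_s\in\R$, put
\[
S_t=S_{t+1}+c_t,\qquad b_{t+1}=b_t+e_t/S_{t+1}.
\]
Let $(x_0,\Phi_0)$ be a further pair with $\Phi_0+\|x_s-x_0\|^2/(2S_s)\le b_s$. Suppose that for $s\le t<n$:
\begin{enumerate}
\item[(i)] if $\Phi_t\le b_t$, then $\|x_{t+1}-x_t\|^2\le2e_t$;
\item[(ii)] if $\Phi_q\le b_t<\Phi_t$ with $q\in\{0\}\cup[s,t)$, then
\[
\|x_{t+1}-x_q\|^2\le\|x_t-x_q\|^2-2c_t(b_t-\Phi_q)+2e_t .
\]
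\end{enumerate}
Then some $q\in\{0\}\cup[s,n)$ satisfies $\|x_n-x_q\|^2\le2S_n(b_n-\Phi_q)$. In particular, $\Phi_q+\|x_n-x_q\|\le b_n+S_n/2$.
\end{lemma}
\begin{proof}
We maintain an index $q$ with $\|x_t-x_q\|^2\le2S_t(b_t-\Phi_q)$, starting from $q=0$ at $t=s$. If $\Phi_t\le b_t$, replace $q$ by $t$ and use (i). Otherwise keep $q$ and use (ii). In both cases,
\[
\|x_{t+1}-x_q\|^2\le2S_{t+1}(b_t-\Phi_q)+2e_t=2S_{t+1}(b_{t+1}-\Phi_q).
\]
The last claim follows from $v\le v^2/(2S_n)+S_n/2$.
\end{proof}
Unless stated otherwise, we take $(x_0,\Phi_0)=(x_s,\Phi_s)$.

\section{Proof of Proposition~\ref{prop:starve}}
Put $\zeta=\nu^2H=H/(1280m)$ and $\bar\rho=\phi(\nu H)$. Let $k_0$ be the first index with $\sum_{q\le j<k_0}\eta_j\ge H/2$. Each step is at most $H/4$, so $\sum_{k_0\le j<n}\eta_j\ge H/4$.

\paragraph{The instance.}
Write $w=(x,y)$, where $x\in\R$ and $y=(y_0,y_q,\dots,y_{n-1})$. For a sufficiently small $\delta>0$, define
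\begin{align*}
\pi_k(y)&=y_k-\frac1{2H}\sum_{q\le j<k}\eta_jy_j+\frac{\delta^2q}{k}\qquad(q\le k<n),\\
\chi(y)&=\tfrac14\max\big\{0,\ \delta y_0,\ \pi_q(y),\dots,\pi_{n-1}(y)\big\},\\
g(w)&=\nu x+\chi(y),\\
f(w)&=-\frac{\nu}{\bar\rho}\,x+\chi(y)+\frac13\Big[-\frac1{\sqrt m}\sum_{k_0\le j<n}y_j-\delta\Big]_+ .
\end{align*}
Each summand of $f$ and $g$ is convex and $\frac13$-Lipschitz. Take $W=[0,\frac12]\times\{\|y\|\le\frac14\}$ or $W=\R^{m+2}$.

Let $w^\ast$ have $x=y_0=0$ and $y_j=-2\delta^2$ for $j\ge q$. Every $\pi_k$ is nonpositive there, so $f(w^\ast)=g(w^\ast)=0$. Every feasible point has $x\le0$ and hence $f\ge0$. Thus $w^\ast$ solves \eqref{eq:P}. Start at
\[
x=\frac12,\qquad y_0=\delta\Big(1+\frac14\sum_{t<q}\eta_t-\frac{\eta_{q-1}}8\Big),\qquad y_j=0\quad(j\ge q).
\]
Both $f$ and $g$ contain $\chi$. Therefore $y$ takes a gradient step on $\chi$ whenever $\rho_t=0$ or the last term of $f$ vanishes near $w_t$. The values of $y$ computed below have norm at most $\frac18+\bigO(\delta)$, so the projection never changes $y$. In each step, $\nu x$ decreases by at most $\nu^2\eta_t$, and it does not decrease if $\rho_t\ge\bar\rho$.

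\paragraph{Before time $q$.}
For $t<q$ we have $y_0>\delta$, so $\delta y_0$ is the only active piece of $\chi$. At time $q$ we have $y_0<\delta$. The other coordinates of $y$ stay at $0$, and $\chi\le\zeta$ for small $\delta$.

Suppose that $\nu x\le\tau_q-2\zeta$ at a time $t<q$. Admissibility gives
\[
\beta_t\big(\tau_t-g(w_t)\big)\ge\frac{\tau_t-\tau_q+\zeta}{\tau_t}\ge\min\Big\{1,\frac{\zeta}{\tau_q}\Big\}\ge\min\{1,\nu H\}.
\]
So $\rho_t\ge\bar\rho$, and $x$ does not decrease. In any other step, $\nu x$ falls by at most $\nu^2\eta_t\le\zeta$. Initially $\nu x=\nu/2\ge\tau_q$, so $\nu x\ge\tau_q-3\zeta$ at time $q$. The remaining steps lower it by at most $\nu^2H=\zeta$. Hence
\begin{equation}\label{eq:xlevel}
\nu x\ge\tau_q-4\zeta\qquad\text{at all times }t\le n .
\end{equation}

\paragraph{From time $q$ on.}
We claim that at time $t\in[q,n]$, we have $y_j=0$ for $j\ge t$ and
\begin{equation}\label{eq:ytraj}
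y_j=-\frac{\eta_j}4\Big(1-\frac1{2H}\sum_{j<i<t}\eta_i\Big)\in\Big[-\frac{\eta_j}4,-\frac{\eta_j}8\Big]\qquad(q\le j<t).
\end{equation}
Assume this at a time $t<n$. For $k>t$, we have $\pi_k<\pi_t$ because of the offsets. For $k<t$, we have $\pi_k\le\pi_t-\eta_k/8+\delta^2<\pi_t$. Also $\pi_t\ge\delta^2>\delta y_0$. So $\pi_t$ is the only active piece.

If $t\le k_0$, the last term of $f$ vanishes near $w_t$. If $t>k_0$, the argument of that term is positive, and Cauchy--Schwarz gives
\[
\chi\ge\frac1{64H}\sum_{q\le j<t}\eta_j^2\ge\frac{(H/2)^2}{64Hm}=5\zeta .
\]
Then \eqref{eq:xlevel} gives $g(w_t)>\tau_q\ge\tau_t$, so $\rho_t=0$. In both cases $y$ moves by $-\frac{\eta_t}4\nabla\pi_t$, which proves \eqref{eq:ytraj} at time $t+1$.

At time $n$, \eqref{eq:ytraj} yields
\[
f(w_n)+\frac{g(w_n)}{\bar\rho}\ge\frac13\Big(\frac{H}{32\sqrt m}-\delta\Big)\ge\frac H{100\sqrt m}.
\]
Since $1+1/\bar\rho\le2/\bar\rho$, we obtain $\err(w_n)\ge\bar\rho H/(200\sqrt m)\ge\bar\rho\,\nu H/6$. \qed

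\section{Proof of Theorem~\ref{thm:lower}}
Three examples on the real line restrict the parameters of any accurate schedule.

\begin{lemma}\label{lem:tests}
Let $\phi$ be saturating and the schedule admissible. Suppose that $n\ge3$ and $E_n\le\epsilon$, where $0<8\epsilon\le\phi(1/2)$. Then
\[
\sum_{t<n}\eta_t\ge\frac1{16\epsilon},\qquad \eta_{n-1}\le\epsilon,\qquad \tau_{n-1}<8\epsilon .
\]
\end{lemma}
\begin{proof}
In each example $w^\ast=0$. First take $W=[0,\frac12]$, $w_1=\frac12$, and $f(w)=g(w)=4\epsilon w$. If the first inequality fails, then $w_n>\frac14$ and $\err(w_n)>\epsilon$.

Next take $W=[-\frac12,\frac12]$ and $f(w)=g(w)=\max\{\delta w,\,-w,\,w-2w_1\}$, where $w_1=\delta(\sum_{t<n-1}\eta_t-\eta_{n-2}/2)$. The first negative iterate is $w_{n-1}$, and the derivative there is $-1$. Hence $\err(w_n)\to\min\{\eta_{n-1},\frac12\}$ as $\delta\downarrow0$. This gives the second inequality.

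Finally take $W=[0,\frac12]$, $w_1=\frac12$, $g(w)=8\epsilon w$, and $f(w)=-8\epsilon w/\phi(1/2)$. If $\tau_{n-1}\ge8\epsilon$, then at $w=\frac12$ we have $\rho_t\ge\phi(1/2)$ and $u_t\le0$ for all $t<n$. So $w_n=\frac12$ and $\err(w_n)=4\epsilon$, a contradiction.
\end{proof}

Write $\alpha=\alpha_p$. Let $\epsilon$ be small in terms of $\phi$, and put $m=\lfloor(1280\cdot256\,\epsilon^2)^{-1}\rfloor$. Then $\nu\in[16\epsilon,32\epsilon]$. Consider a block $[q,q+m)$ with $q\ge2$ and step sum $H$. Assume that $E_{q+m}\le\epsilon$, that $\tau_q<8\epsilon$, and that every step in the block is at most $\epsilon$. We claim that
\begin{equation}\label{eq:block}
\max_{t<q+m}\eta_t\le H/4\quad\Longrightarrow\quad H\le\kappa\,\epsilon^{-p/(p+1)} .
\end{equation}
If this fails, then $\nu H\ge v:=16\kappa\epsilon^{1/(p+1)}$. For small $\epsilon$ we have $v\le1$ and $\phi(\nu H)\ge v^p/\kappa\ge96\epsilon\ge3\nu$. Also $m\epsilon^2\le\frac14$, so all of \eqref{eq:starvecond} holds. Proposition~\ref{prop:starve} then gives $E_{q+m}\ge v^{p+1}/(6\kappa)>\epsilon$. This contradiction proves \eqref{eq:block}.

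\paragraph{Part (a).}
Suppose that $E_t=o(t^{-\alpha})$. By Lemma~\ref{lem:tests}, $\bar\eta=\sup_t\eta_t$ is finite. Fix $c\in(0,1)$, let $T$ be large, and put $\epsilon=cT^{-\alpha}$. For all $t\ge T$ we have $E_t\le\epsilon$, and hence $\eta_t\le\epsilon$ and $\tau_t<8\epsilon$.

By \eqref{eq:block}, every block of length $m$ starting at or after $T$ has step sum at most $4\bar\eta+\kappa\epsilon^{-p/(p+1)}$. Since $\alpha<\frac12$, we have $m\le T$ for large $T$. Covering $[T,2T)$ by such blocks gives
\[
\sum_{T\le t<2T}\eta_t\le C\,T\epsilon^{(p+2)/(p+1)}\le Cc\,T^{\alpha},
\]
where $C$ depends only on $\phi$ and $\bar\eta$. Here we used $1-\alpha\frac{p+2}{p+1}=\alpha$. Summing over dyadic intervals, and using Lemma~\ref{lem:tests} for the left inequality, we get
\[
\frac{T^\alpha}{16c}\le\sum_{t<T}\eta_t\le\frac{Cc}{2^\alpha-1}\,T^\alpha+\bigO(1)
\]
as $T\to\infty$ along powers of two. This is false for small $c$.

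\paragraph{Part (b).}
Suppose that a constant schedule has $E_n\le\epsilon=cn^{-\alpha}$. If $n$ is large in terms of $c$ and $\phi$, then $4\le m\le n-2$. By Lemma~\ref{lem:tests}, the implication \eqref{eq:block} applies to the last $m$ steps, with $H=m\eta$. Therefore
\[
\frac{n^\alpha}{16c}\le n\eta\le C\,n\epsilon^{(p+2)/(p+1)}\le Cc\,n^\alpha ,
\]
where $C$ depends only on $\phi$. Again this is false for small $c$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Fix a bounded instance and a large $n$. All times below lie in $[n/2,n]$. Write $\eta=\eta_n$, $\tau=\tau_n$, $\ell=\ell_n$, and $r=\eta/\tau$. Both schedules in the theorem satisfy
\begin{equation}\label{eq:params}
\begin{gathered}
\eta\le\eta_t\le2\eta,\qquad \tau\le\tau_t\le2\tau,\qquad 1-\frac{\tau}{\tau_t}\le\frac{n-t}n,\\
n\eta\tau=\ell^3,\qquad \tau^{p+2}=\eta^{p+1}\ell^{p+3}.
\end{gathered}
\end{equation}
As $n\to\infty$, we have $\tau\to0$, $r\ell\to0$, and $\ln(1/r)=\bigO(\ell)$. Every requirement that $n$ be large depends only on $\phi$. Constants $C$ may change from line to line. They are absolute in Steps 1--3 and may depend on $\phi$ in Step 4.

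\paragraph{Step 1: a distance inequality on the slow clock.}
Put
\[
P_t=\Psi_t(w_t),\qquad \gamma_t=\eta_t\rho_t,\qquad A=\tau-\min\Psi_n,\qquad R_q=A\sum_{t=q}^{n-1}\gamma_t .
\]
Since $\Psi_n(0)=0$ and $\Psi_n\ge-1$, we have $\tau\le A\le2$. The ratio $A/\tau$ will play the role of a multiplier. Proposition~\ref{prop:basic}(d) gives
\begin{equation}\label{eq:minrange}
-2A\le\min\Psi_t\le\tau-A .
\end{equation}
Proposition~\ref{prop:basic}(c), with $x=\tau_t/2$, then gives
\begin{equation}\label{eq:margin}
\langle u_t,w_t\rangle\ge\tau/2-3A\rho_t .
\end{equation}
Sum \eqref{eq:step} with $z=0$ over $q\le t<n$. Use \eqref{eq:margin}, $\eta_t\le\tau/2$, and $\|w_q\|^2-\|w_n\|^2\le2\|w_q-w_n\|$. The result is
\begin{equation}\label{eq:count}
\frac{n-q}n\le\ell^{-3}\big(12R_q+4\|w_q-w_n\|\big).
\end{equation}

Now fix $q$ such that $\theta:=2r+1-\tau/\tau_q\le\frac12$. Put $x_t=w_t/(1-\theta)$ and $\gamma_t'=\gamma_t/(1-\theta)$. Then $\|x_t-w_t\|\le2\theta$. We claim that whenever $q\le t<n$ and $\Psi_q(z)<\infty$,
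\begin{equation}\label{eq:evi}
\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\gamma_t'\big(P_t-\Psi_q(z)-14A\theta\big).
\end{equation}
Unlike the error term in \eqref{eq:step}, the one here vanishes when the switch saturates.

To prove \eqref{eq:evi}, let $a=\tau_t/\tau_q$ and $\theta'=1-(1-\theta)/a\in[2r,\theta]$. Then
\[
w_t-(1-\theta)z=(1-\theta')(w_t-az)+\theta'w_t .
\]
By Proposition~\ref{prop:basic}(a),(d) and \eqref{eq:margin},
\begin{align*}
\langle u_t,w_t-(1-\theta)z\rangle
&\ge(1-\theta)\rho_t\big(P_t/a-\Psi_q(z)\big)+\eta-3A\theta\rho_t\\
&\ge(1-\theta)\rho_t\big(P_t-\Psi_q(z)\big)+\eta_t/2-7A\theta\rho_t .
\end{align*}
The second line uses $P_t\ge-2A$ and $0\le1/a-1\le2\theta$. Insert this in \eqref{eq:step} at the point $(1-\theta)z$, and divide by $(1-\theta)^2$. This gives \eqref{eq:evi}.

\paragraph{Step 2: approximate stationarity shortly before time $n$.}
We show that there is a time $s<n$ with $P_s<\infty$ such that, for all $t\in[s,n]$ and $z\in W$,
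\begin{equation}\label{eq:stat}
\|w_t-w_s\|\le Cr,\qquad \tau_s-\tau\le C\eta,\qquad \Psi_t(z)\ge P_s-\frac A2\|z-w_s\|-CAr .
\end{equation}

Recall that $\xi$ is a $B$-subgradient of $\Psi$ at $w$ if $\Psi(z)\ge\Psi(w)+\langle\xi,z-w\rangle-B$ for all $z$. We use the Br{\o}ndsted--Rockafellar theorem \cite{br}: if $\Psi$ is closed, proper, and convex, and $\xi$ is a $B$-subgradient at $w$, then for every $v>0$ there are $y$ and $\xi'\in\partial\Psi(y)$ with $\|y-w\|\le v$ and $\|\xi'-\xi\|\le B/v$.

Let $M\ge8$ be an absolute constant, to be fixed below. Until it is fixed, the constants $C$ do not depend on it. Define
\[
\delta(R)=\frac R{M^2}+\sqrt{\frac rR}+\ell^{-3/2}.
\]
A \emph{stage} is a triple $(q,y,\xi)$ with
\[
M^2r\le R_q\le M+1,\qquad \|w_q-y\|\le R_q\,\delta(R_q),\qquad \xi\in\partial\Psi_q(y),\qquad \|\xi\|\le A/2 .
\]
For large $n$, every stage has $\delta(R_q)\le1$. It also has $\theta\le\frac12$, by \eqref{eq:params} and \eqref{eq:count}.

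Consecutive values of $R_t$ differ by at most $4\eta\le r$, and $R_n=0$. By \eqref{eq:count}, $R_{\lceil n/2\rceil}\ge M$ for large $n$. So some $q$ has $M\le R_q\le M+1$, and then $R_q\delta(R_q)\ge1$. This $q$, a minimizer $y$ of $\Psi_q$, and $\xi=0$ form the first stage.

Given a stage, write $R=R_q$ and $\delta=\delta(R)$. Starting from $(y_q,\xi_q)=(y,\xi)$, run the proximal point method on the fixed function $\Psi_q$:
\[
y_{t+1}=y_t-\gamma_t'\xi_{t+1},\qquad \xi_{t+1}\in\partial\Psi_q(y_{t+1}).
\]
If $\gamma_t'=0$, keep $\xi_{t+1}=\xi_t$. Monotonicity of $\partial\Psi_q$ gives $\langle\xi_{t+1}-\xi_t,\xi_{t+1}\rangle\le0$, so $\|\xi_t\|$ is nonincreasing. Define
\[
B_t=P_t-\Psi_q(y_{t+1})-\langle\xi_{t+1},w_t-y_{t+1}\rangle .
\]
Since $\Psi_t\ge\Psi_q$, we have $B_t\ge0$. If $B_t$ is finite, then $\xi_{t+1}$ is a $B_t$-subgradient of $\Psi_t$ at $w_t$.

Expanding the square gives
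\[
\|x_t-y_{t+1}\|^2\le\|x_t-y_t\|^2+2\gamma_t'\langle\xi_{t+1},x_t-y_{t+1}\rangle .
\]
Combine this with \eqref{eq:evi} at $z=y_{t+1}$, and use $\|x_t-w_t\|\le2\theta$:
\[
\|x_{t+1}-y_{t+1}\|^2\le\|x_t-y_t\|^2-2\gamma_t'(B_t-16A\theta).
\]
Summing, we get for every $t\in[q,n]$
\begin{equation}\label{eq:track}
\|x_t-y_t\|^2+2\sum_{j=q}^{t-1}\gamma_jB_j\le(R\delta+2\theta)^2+64\theta R .
\end{equation}
Since $\|y_t-y\|\le R$, it follows that $\|w_t-w_q\|\le C(R+\theta)$. By \eqref{eq:params} and \eqref{eq:count}, we then have $\theta\le2r+C\ell^{-3}(R+\theta)$. So, for large $n$,
\begin{equation}\label{eq:local}
\theta\le C(r+\ell^{-3}R)\le CR\delta^2,\qquad \|w_t-w_q\|\le CR\quad(q\le t\le n).
\end{equation}
In particular, the right side of \eqref{eq:track} is at most $CR^2\delta^2$.

Consecutive values of $R_t$ differ by at most $R/8$. Hence the sum of $A\gamma_t$ over the times with $R/8<R_t\le R/2$ is at least $R/4$. By \eqref{eq:track}, one of these times $t$ has
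\begin{equation}\label{eq:gap}
B_t\le CAR\delta^2 .
\end{equation}
If $R_t<M^2r$, stop and set $s=t$. Otherwise apply the Br{\o}ndsted--Rockafellar theorem to $\Psi_t$ at $w_t$, with $v=R_t\delta(R_t)\ge R\delta/64$. It gives $y'$ and $\xi'\in\partial\Psi_t(y')$ with
\[
\|w_t-y'\|\le R_t\delta(R_t),\qquad \|\xi'\|\le\|\xi\|+CA\delta .
\]

We take $(t,y',\xi')$ as the next stage, and must check that $\|\xi'\|\le A/2$. The values of $R$ in successive stages lie in $[M^2r,M+1]$ and at least halve each time. So there are $\bigO(\ell)$ stages, and the sum of their values of $\delta$ is at most $8/M+\bigO(\ell^{-1/2})$. Thus
\[
\|\xi'\|\le CA\big(8/M+\bigO(\ell^{-1/2})\big)\le A/2,
\]
once $M$ is a large enough absolute constant and $n$ is large.

The process therefore stops. Its last stage has $R<8M^2r$. Now \eqref{eq:local} gives the first claim of \eqref{eq:stat}. It also gives the second, because $\tau_s-\tau\le\tau_q\theta$. The third follows from \eqref{eq:gap}, $\|\xi_{s+1}\|\le A/2$, and $\Psi_t\ge\Psi_s$.

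\paragraph{Step 3: feasibility.}
In this step and the next, we apply Lemma~\ref{lem:last} on $[s,n]$ with $x_t=w_t$, $c_t=\eta_t$, $e_t=\eta_t^2/2$, and $S_n=\eta$. Condition (i) always holds, and
\begin{equation}\label{eq:rise}
b_n-b_s\le\sum_{t=s}^{n-1}\frac{2\eta}{n-t}\le3\eta\ell .
\end{equation}
By \eqref{eq:step}, condition (ii) follows from $\langle u_t,w_t-w_q\rangle\ge b_t-\Phi_q$.

Take $\Phi_t=g(w_t)$ and $b_s=\tau_s$. Since $P_s<\infty$, we have $\Phi_s\le b_s$. If $\Phi_t>b_t$, then $\rho_t=0$, so $\langle u_t,w_t-w_q\rangle\ge\Phi_t-\Phi_q$. The lemma gives
\[
g(w_n)\le\tau_s+3\eta\ell+\eta/2\le2\tau .
\]

\paragraph{Step 4: the objective.}
Apply \eqref{eq:stat} at a minimizer of $\Psi_s$, and use \eqref{eq:minrange}. For large $n$,
\begin{equation}\label{eq:slack}
P_s\le\tau-A/4,\qquad f(w_n)\le\tau-A/4+Cr .
\end{equation}
If $A\ge4Cr$, we are done. So assume that
\[
\Lambda:=A/\tau\le C\eta/\tau^2 .
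\]
For $p=0$ this is impossible when $n$ is large, because $\Lambda\ge1$ and $\eta/\tau^2=\ell^{-3}$. For $p>0$, define
\[
\Delta=\frac\tau4(12\kappa\Lambda)^{-1/p}\le\frac\tau4,\qquad \mu=\frac1{24\cdot8^p\kappa^2\Lambda}.
\]
By \eqref{eq:params}, $(\Delta/(\eta\ell))^p\ge\ell^3/C$. So $\eta\ell/\Delta\to0$, uniformly over instances.

Call a time $q\in[s,n]$ \emph{low} if $P_q\le P_s+\Lambda\Delta$. We first show that
\begin{equation}\label{eq:away}
g(w_q)\le\tau_q-\Delta\qquad\text{at every low time }q .
\end{equation}
Suppose not. Since $P_q<\infty$, the value $v=g(w_q)$ lies in $(\tau_q-\Delta,\tau_q]$. Put $a=\Delta/v\in[\Delta/(2\tau),1)$ and $x=(1-a)v=v-\Delta$. Then $x\ge\tau_q-2\Delta\ge\tau_q/2$. Convexity of $\psi_q$ and $\psi_q(\tau_q/2)=0$ give
\[
(1-a)\psi_q(v)-\psi_q(x)\ge a\big(x\lambda_q(x)-\psi_q(x)\big)\ge a\lambda_q(x)\tau/2 .
\]
By \eqref{eq:shrink}, $P_q\ge-2A$, and $\Lambda\Delta\le2Aa$,
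\[
\Psi_q\big((1-a)w_q\big)\le(1-a)P_q-a\lambda_q(x)\tau/2\le P_s+4Aa-a\lambda_q(x)\tau/2 .
\]
By \eqref{eq:stat}, the left side is at least $P_s-Aa/2-CAr$. This is at least $P_s-Aa$ for large $n$, since $r/a\le2\eta/\Delta$. Hence $\lambda_q(x)\le10\Lambda$, and $\phi_q(x)\ge1/(11\Lambda)$. But Definition~\ref{def:order} gives $\phi_q(x)\le\kappa(4\Delta/\tau)^p=1/(12\Lambda)$. This contradiction proves \eqref{eq:away}.

Let $q$ be low and $q\le t\le n$. By \eqref{eq:stat} and \eqref{eq:away}, $g(w_q)\le\tau-3\Delta/4$ for large $n$. Therefore
\begin{equation}\label{eq:weight}
\phi_t\big(g(w_q)+\Delta/4\big)\ge\phi\big(\Delta/(2\tau)\big)\ge2\mu .
\end{equation}
Next we bound the change in the penalty between times $q$ and $t$. Put $v=g(w_q)$ and $a'=\tau_t/\tau_q$. If $v\ge0$, then Proposition~\ref{prop:basic}(d) and \eqref{eq:weight} give
\[
\psi_t(v)\le\psi_t(a'v)+\lambda_t(v)(1-a')v\le\psi_q(v)+(\tau_q-\tau_t)/\mu .
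\]
If $v<0$, both penalties vanish. So, with $\Phi_t=\mu P_t+\tau_t$, we have $\mu\Psi_t(w_q)+\tau_t\le\Phi_q$. Proposition~\ref{prop:basic}(b) now yields
\begin{equation}\label{eq:sep}
\langle u_t,w_t-w_q\rangle\ge\min\{\Phi_t-\Phi_q,\ \Delta/8\}\qquad\text{if $q$ is low, $q\le t$, and }\Phi_q\le\Phi_t .
\end{equation}

Apply Lemma~\ref{lem:last} with this $\Phi_t$ and $b_s=\Phi_s$. Suppose that $\Phi_q\le b_t$. By \eqref{eq:stat} and \eqref{eq:rise}, $P_q\le P_s+C\Lambda\eta\ell$, so $q$ is low. Also $P_q\ge P_s-CAr$ by \eqref{eq:stat}, and $\mu Ar\le\eta$. Hence $b_t-\Phi_q\le C\eta\ell\le\Delta/8$. Thus \eqref{eq:sep} gives condition (ii).

The lemma provides a low time $q$ with $\|w_n-w_q\|^2\le\eta\Delta/4\le\tau^2$. By \eqref{eq:slack} and $\Lambda\Delta\le A/4$,
\[
f(w_n)\le P_q+\tau\le P_s+\Lambda\Delta+\tau\le2\tau .
\]
Together with Step 3, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:sigmoid}}
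Put $\vartheta_t=1/\beta_t=300\ell_t/\sqrt t$. For the sigmoid, $\lambda_t(x)=e^{x/\vartheta_t-2}$ and $\psi_t=\vartheta_t\lambda_t$. Define
\[
V_t=\frac{\Psi_t}{\vartheta_t}=\frac f{\vartheta_t}+\lambda_t\circ g,\qquad \Lambda=2-\min_WV_n,\qquad \mu=\frac1{24\Lambda}.
\]
Then $1\le\Lambda\le2+1/\vartheta_n$. Proposition~\ref{prop:basic}(d) says that
\begin{equation}\label{eq:Vscale}
V_t\big((\vartheta_t/\vartheta_q)z\big)\le V_q(z)\qquad(q\le t,\ z\in W).
\end{equation}
In particular, $V_t\ge2-\Lambda$ on $W$ for all $t\le n$.

\paragraph{The weight of $f$ on a sublevel set.}
Let $t\le n$ and $V_t(z)\le2$, and put $\lambda=\lambda_t(g(z))$. By \eqref{eq:shrink},
\[
2-\Lambda\le V_t(z/2)\le\frac{V_t(z)-\lambda}2+\sqrt\lambda\le2-\frac\lambda4 .
\]
Hence
\begin{equation}\label{eq:siglevel}
V_t(z)\le2\quad\Longrightarrow\quad\lambda_t(g(z))\le4\Lambda\quad\text{and}\quad\phi_t\big(g(z)+\vartheta_t\big)\ge\frac1{1+4e\Lambda}\ge2\mu .
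\end{equation}

\paragraph{Setting up Lemma~\ref{lem:last}.}
Let $s=\lceil n/2\rceil$ and $a_t=\vartheta_n/\vartheta_t$. For $s\le t<n$, we have $\sqrt{t/n}\le a_t\le1$ and $0\le a_{t+1}-a_t\le1/(2t)\le1/n$. Take
\[
x_t=a_tw_t,\qquad \Phi_t=\mu\vartheta_nV_t(w_t),\qquad c_t=a_t\eta_t\ge\frac1{\sqrt n},\qquad e_t=\frac2n,\qquad S_n=\frac1{\sqrt n}.
\]
Let $\bar z$ minimize $V_n$, and put $\bar\lambda=\lambda_n(g(\bar z))$ and $a=a_s/2\in[\frac14,\frac12]$. By \eqref{eq:shrink} and $\bar\lambda^a\le a\bar\lambda+1-a$,
\[
V_s(\bar z/2)\le a(2-\Lambda-\bar\lambda)+\bar\lambda^a\le\frac32-\frac\Lambda4 .
\]
Take $x_0=a_s\bar z/2$, $\Phi_0=\mu\vartheta_nV_s(\bar z/2)$, and $b_s=\Phi_0+1/(2S_s)$. Since $S_t\ge(n-t+1)/\sqrt n$,
\[
b_n\le\frac32\mu\vartheta_n-\frac{\vartheta_n}{96}+\frac{3+2\ln n}{\sqrt n}\le2\mu\vartheta_n .
\]
Every $\Phi_q$ is at least $(2-\Lambda)\mu\vartheta_n$. So $b_t-\Phi_q\le\mu\Lambda\vartheta_n\le\vartheta_n/2$.

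\paragraph{Checking the conditions.}
Let $q\in\{0\}\cup[s,t]$ and $z=x_q/a_t\in W$. The points $x_{t+1}$, $a_tw_{t+1}$, and $x_q$ lie in $W$, and the first two are within $1/n$ of each other. So \eqref{eq:step} and $\eta_t^2\le2/n$ give
\[
\|x_{t+1}-x_q\|^2\le a_t^2\|w_{t+1}-z\|^2+\frac2n\le\|x_t-x_q\|^2-2c_t\,a_t\langle u_t,w_t-z\rangle+2e_t .
\]
The case $q=t$ is condition (i). For (ii), suppose that $\Phi_q\le b_t<\Phi_t$. By \eqref{eq:Vscale}, $\mu\vartheta_nV_t(z)\le\Phi_q$, so $V_t(z)\le\min\{2,V_t(w_t)\}$. Then \eqref{eq:siglevel} and Proposition~\ref{prop:basic}(b) give
\[
a_t\langle u_t,w_t-z\rangle\ge\min\{\Phi_t-\Phi_q,\ \vartheta_n/2\}\ge b_t-\Phi_q .
\]

Since $x_n=w_n$, the lemma provides $q$ with $\Phi_q\le b_n$ and $\|w_n-x_q\|^2\le\vartheta_n/\sqrt n\le\vartheta_n^2$. By \eqref{eq:Vscale}, $V_n(x_q)\le2$. Using \eqref{eq:siglevel} for the constraint, we conclude that
\[
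f(w_n)\le3\vartheta_n,\qquad g(w_n)\le\vartheta_n\big(3+\ln(4\Lambda)\big).
\]
The theorem follows from $\Lambda\le2+1/\vartheta_n$. \qed

\section{Proof of Theorem~\ref{thm:prox}}
The parameters are constant, so we write $\Psi$ for $\Psi_t$. In both cases, $\|w_{t+1}-w_t\|\le\eta$, and for all $z\in W$,
\begin{align}
\|w_{t+1}-z\|^2&\le\|w_t-z\|^2-2\eta\big(h_t(w_{t+1})-h_t(z)\big),\label{eq:new}\\
\|w_{t+1}-z\|^2&\le\|w_t-z\|^2-2\eta\big(h_t(w_t)-h_t(z)\big)+\eta^2.\label{eq:old}
\end{align}
In case (a), strong convexity of \eqref{eq:prox} gives \eqref{eq:new} with the additional term $-\|w_{t+1}-w_t\|^2$ on the right. Since $h_t$ is $1$-Lipschitz, this implies \eqref{eq:old}, and taking $z=w_t$ bounds the step. In case (b), \eqref{eq:old} follows from \eqref{eq:step}, and \eqref{eq:new} is the standard inequality for a projected gradient step with $\eta L\le1$ \cite[Lemma 2.3]{beck}.

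\paragraph{A starting time.}
Some $s\le T$ has $\Psi(w_s)\le\tau$. Otherwise $h_t(w_t)-h_t(0)>\tau-1/\beta$ for all $t\le T$. This follows from Proposition~\ref{prop:basic}(c) when $\rho_t>0$, and from the definition of the switch when $\rho_t=0$. Summing \eqref{eq:old} with $z=0$ then contradicts \eqref{eq:proxcond}. In particular, $g(w_s)\le\tau$.

We apply Lemma~\ref{lem:last} twice, with $n=T+1$, $x_t=w_t$, $S_n=\eta$, and $b_s=\tau$.

\paragraph{Feasibility.}
Take $\Phi_t=g(w_t)$, $c_t=\eta$, and $e_t=\eta^2/2$. If $\Phi_t>b_t$, then $h_t=g$, and \eqref{eq:old} gives condition (ii). Hence $g(w_{T+1})\le\tau+\eta(1+\frac12\ln T)$.

\paragraph{The objective.}
Put $\omega=\max\{\eta,1/\beta\}$ and $\hat g_t=\min\{g(w_t),\tau\}$. A drop of $g$ below $\hat g_t$ is bounded by the next weight:
\[
[\hat g_t-g(w_{t+1})]_+\le\min\big\{\eta,\ [\tau-g(w_{t+1})]_+\big\}\le\omega\rho_{t+1}.
\]
Let $\Psi(z)<\infty$. Then
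\begin{align*}
h_t(w_{t+1})-h_t(z)
&\ge\rho_t\big(f(w_t)-f(z)\big)+(1-\rho_t)\big(\hat g_t-g(z)\big)-\omega(\rho_t+\rho_{t+1})\\
&\ge\rho_t\big(\Psi(w_t)-\Psi(z)\big)-\omega(\rho_t+\rho_{t+1}).
\end{align*}
If $\rho_t>0$, the second line is Proposition~\ref{prop:basic}(a), because $\hat g_t=g(w_t)$. If $\rho_t=0$, it holds because $\hat g_t=\tau\ge g(z)$.

By \eqref{eq:new}, both conditions of Lemma~\ref{lem:last} hold with $\Phi_t=\Psi(w_t)$, $c_t=\eta\rho_t$, and $e_t=\omega(c_t+c_{t+1})$. For (i), take $z=w_t$. Since $c_t\le\eta\le S_{t+1}$, we have $c_t/S_{t+1}\le\log_2(S_t/S_{t+1})$. Therefore
\[
\sum_{t=s}^T\frac{c_t}{S_{t+1}}\le\log_2(T+1),\qquad \sum_{t=s}^T\frac{c_{t+1}}{S_{t+1}}\le\log_2(T+1)+1 .
\]
As $f\le\Psi$, the lemma gives
\[
f(w_{T+1})\le\tau+\omega\big(2\log_2(T+1)+1\big)+\eta/2 .
\]
This bound and the feasibility bound are both at most $\tau+4\omega\log_2(T+1)$. \qed

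\end{document}
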